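# When Is an ML-II Estimator Generalized Bayes? Characterizations of the Normal Family under Tail or Divisibility Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a normal mean and an ε-contamination class allowing all contaminations, the Type II maximum likelihood (ML-II) posterior mean is also the posterior mean for a fixed improper prior. We ask which other models have this property. We consider $p$-parameter natural exponential families that have Lebesgue densities, and whose parameter space and mean space are both $\mathbb R^p$. For $p\ge2$ we also assume either infinite divisibility or the absence of a certain extreme imbalance between opposite tails.

Within this class, the ML-II estimator of the natural parameter is generalized Bayes, for even one base prior, one $\varepsilon>0$ and one sample size, only if the family is normal. It is admissible under quadratic loss if and only if the family is normal and $p\le2$. The same class contains no non-normal family whose maximized likelihood is a Bayes marginal. The proofs rest on the topology of the level sets of the characteristic function.

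*AMS subject classifications.* Primary 62C15; Secondary 62E10, 62F15.

*Key words and phrases.* ε-contamination, type II maximum likelihood, admissibility, exponential families, Legendre transform, Marcinkiewicz's theorem.

## 1. Introduction

### 1.1 A Coincidence in the Normal Model

Berger and Berliner (1983, 1986) describe uncertainty about an elicited prior $\pi_0$ by the class of priors $(1-\varepsilon)\pi_0+\varepsilon q$. They select the member that gives the data the largest marginal density. If $q$ may be any distribution, this ML-II prior places mass $\varepsilon$ at the maximum likelihood estimate $\hat\theta(x)$.

A prior chosen in this way depends on $x$, so its posterior mean need not be a Bayes rule. In Example 1 of the 1983 report, however, where $X$ and $\pi_0$ are normal, it equals the posterior mean for a fixed mixture of $\pi_0$ and Lebesgue measure. Theorem 2.2 of the report deduces that the estimator is admissible in one or two dimensions.

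This is a reassuring property for a method that uses the data twice. Does it belong to the method, or to the normal distribution? We allow the substitute prior to be any measure whatever, and find, for a broad class of exponential families, that it belongs to the normal distribution.

### 1.2 Classes of Models

Let $h$ be a Lebesgue probability density on $\mathbb R^p$, and let

$$(1.1)\qquad f(x|\theta)=h(x)\exp\{\theta\cdot x-\kappa(\theta)\},\qquad \kappa(\theta)=\log\int e^{\theta\cdot x}h(x)\,dx .$$

We call the family *unrestricted* if

(i) $\kappa$ is finite on all of $\mathbb R^p$, and

(ii) $h$ gives positive probability to every half-space.

Thus every $\theta$ is a possible parameter and every $x$ is a possible mean. **Except in Section 4.4, all families are assumed unrestricted.** After translating $X$, we also assume that $h$ has mean zero. The family is *normal* if $\kappa$ is quadratic.

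Two tail conditions will appear. The family has *light tails* if $\kappa(\theta)\le C(1+|\theta|)^N$ for some $C$ and $N$. It is *lopsided* if there is a sequence with $|\theta_j|\to\infty$ along which

$$(1.2)\qquad \frac{\log\kappa(\theta_j)}{\log|\theta_j|}\to1\qquad\text{and}\qquad\frac{\log\kappa(-\theta_j)}{\log|\theta_j|}\to\infty .$$

Thus $\kappa$ is barely superlinear in one direction and exceeds every power in the opposite one. Any one of the following rules this out:

(a) $h$ is symmetric about zero, so that $\kappa$ is even;

(b) the tails are light, as they are when $\int\exp(|x|^{1+a})h(x)\,dx<\infty$ for some $a>0$;

(c) $h(x)\ge c\exp(-|x|^N)$ for some $c>0$ and $N>1$, since then $\kappa(\theta)\ge c'|\theta|^{N/(N-1)}$ for large $|\theta|$.

The main result, Theorem 4.1, characterizes the normal family among all unrestricted families that are not lopsided. It also covers lops-ided families when $p=1$ or $h$ is infinitely divisible. Theorem 4.2 treats estimation of the mean, assuming $p=1$, light tails, or infinite divisibility.

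The sum of $n$ independent observations follows a family (1.1) with cumulant function $n\kappa$, and inherits each of these conditions. All results therefore apply at any one fixed sample size.

### 1.3 Relationship to Other Work

The question is tied to whether $f(x|\hat\theta(x))$ is a mixture of the densities $f(x|\theta)$. The closest work is that of Letac (2022), whose *dual* of an exponential family is essentially such a mixing measure. He finds duals for many explicit families, and disproves their existence for others by calculations specific to each. See also arXiv:2612.46689 for simple quadratic families.

The same question arises for the normalized maximum likelihood code. Bartlett et al. (2013) show that, among one-parameter exponential families, it agrees with Jeffreys' mixture at all sample sizes only in the normal, gamma and Tweedie-3/2 cases. Harremoës (2018) also considers several parameters. Barron, Roos and Watanabe (2014) obtain exact representations by signed mixtures in discrete models. In the present paper the prior is unspecified, a single sample size is used, the dimension is arbitrary, and no functional form is assumed for $\kappa$.

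The use of analyticity to prove inadmissibility goes back to Sacks (1963), Brown (1971), and Berger and Srinivasan (1978). Datta and Polson (2025) is a recent study of when an empirical Bayes rule can be Bayes. Lemma 3.3 below is the classical argument behind the theorem of Marcinkiewicz (1939). That argument needs a characteristic function without zeros, and one of our tasks is to show that there are none.

### 1.4 Formulas and Notation

By (i) and (ii), $\kappa(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$. The mean $\xi(\theta)=\nabla\kappa(\theta)$ is a real analytic diffeomorphism of $\mathbb R^p$ (see Brown (1986), Chapter 3). Its inverse is $\hat\theta=\nabla\psi$, where

$$\psi(x)=\sup_\theta\{\theta\cdot x-\kappa(\theta)\}.$$

Both $\kappa$ and $\psi$ are convex, nonnegative, and zero at the origin.

For a measure $\rho$, write

$$M_\rho(x)=\int e^{\theta\cdot x-\kappa(\theta)}\rho(d\theta).$$

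Put $M_0=M_{\pi_0}$, so that $M_0\le e^\psi$, and let

$$\hat M=(1-\varepsilon)M_0+\varepsilon e^\psi .$$

The ML-II posterior means of $\theta$ and of $\xi$ are

$$(1.3)\qquad \hat\delta(x)=\nabla\log\hat M(x),\qquad \hat\xi(x)=x+(1-\varepsilon)\frac{N_{\pi_0}(x)}{\hat M(x)},$$

where $N_\rho(x)=\int(\xi(\theta)-x)\,e^{\theta\cdot x-\kappa(\theta)}\rho(d\theta)$. When estimating $\xi$ we assume $\int|\xi|\,d\pi_0<\infty$.

Loss is always squared Euclidean error. An estimator is *generalized Bayes* if it is almost everywhere the posterior mean for some nonzero measure $\rho$, the integrals involved converging absolutely.

"Almost everywhere" refers to $h(x)\,dx$. By (ii), a set of full measure has convex hull $\mathbb R^p$. A Laplace transform that is finite almost everywhere is therefore finite everywhere, and extends to an entire function on $\mathbb C^p$. Real analytic functions that agree almost everywhere are identical.

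We call $\hat\theta$ *meromorphic* if $Q\hat\theta=P$ on $\mathbb R^p$ for some entire $P:\mathbb C^p\to\mathbb C^p$ and some entire scalar function $Q\not\equiv0$. This holds whenever $Q_1e^\psi=P_1$ with $P_1$ and $Q_1\not\equiv0$ entire, since then

$$P_1Q_1\hat\theta=Q_1\nabla P_1-P_1\nabla Q_1 .$$

## 2. Consequences of Admissibility

### 2.1 Reduction to Generalized Bayes Rules

We use the following complete class theorem (Brown (1986), appendix to Chapter 4; Lehmann and Casella (1998), Section 5.7). For a dominated family with common support, and a continuous loss that is strictly convex and coercive in the action, every admissible estimator is an almost everywhere limit of Bayes rules for finitely supported priors.

The first part of the next lemma is due to Berger and Srinivasan (1978). We include a proof because the second part uses the same argument.

**Lemma 2.1.** An admissible estimator of $\theta$ is generalized Bayes. If $p=1$, so is an admissible estimator of $\xi$.

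*Proof.* Write the approximating priors, up to constant factors, as $e^\kappa H_n$, and their Bayes rules as $\delta_n$.

For $\theta$, take $H_n$ to have mass one. Then $\delta_n$ is the gradient of the convex function $\log\int e^{\theta\cdot x}dH_n$, which vanishes at $x=0$. Hence

$$\log\int e^{\theta\cdot x}dH_n\le x\cdot\delta_n(x).$$

The left side is bounded above in $n$ at every $x$ where $\delta_n(x)$ converges, and by convexity at every $x$. A subsequence of $H_n$ therefore converges weakly to a probability measure $H$, with convergence of the Laplace transforms and their gradients. Take $\rho=e^\kappa H$.

For $\xi$, normalize so that $\int(1+|\xi|)\,dH_n=1$. Let $x>0$ be a point of convergence, and choose $C\ge1$ with $\delta_n(x)\le C$ for all $n$. Then $\int(\xi-C)e^{\theta x}dH_n\le0$. Put $b=\hat\theta(3C)$.

For $\theta>b$ we have $\xi-C\ge(1+\xi)/2$. For $\theta\le b$ we have $|\xi-C|e^{\theta x}\le C(1+|\xi|)e^{bx}$. It follows that

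$$\int(1+|\xi|)e^{\theta x}\,dH_n\le(2C+1)e^{bx}.$$

The case $x<0$ is symmetric. Now apply the preceding compactness argument to the probability measures $(1+|\xi|)H_n$. ||

### 2.2 Analytic Continuation of the Maximized Likelihood

**Lemma 2.2.**

(a) If $\hat\delta$ is generalized Bayes for some $\pi_0$ and $0<\varepsilon\le1$, then $e^\psi$ extends to an entire function $G$, and

$$(2.1)\qquad |G(x+iy)|\le(2/\varepsilon)\,e^{\psi(x)} .$$

(b) If $\hat\xi$ is generalized Bayes for some $\pi_0$ and $0<\varepsilon<1$, then $\hat\theta$ is meromorphic.

*Proof.* (a) We have $\nabla\log\hat M=\nabla\log M_\rho$ almost everywhere, and so everywhere. After rescaling $\rho$, this gives $\hat M=M_\rho$. Put $G=\varepsilon^{-1}[M_\rho-(1-\varepsilon)M_0]$. The bound follows from

$$|M_\rho(x+iy)|\le\hat M(x)\le e^{\psi(x)},\qquad |M_0(x+iy)|\le e^{\psi(x)}.$$

(b) Let $N_0^1$ and $N_\rho^1$ be the first coordinates of $N_{\pi_0}$ and $N_\rho$. Both are entire. By (1.3),

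$$(2.2)\qquad \hat M\,N_\rho^1=(1-\varepsilon)\,M_\rho\,N_0^1\quad\text{on }\mathbb R^p .$$

Suppose $N_0^1\equiv0$. Under $\pi_0$ we would then have both $E[\xi_1|X_1]=X_1$ and $E[X_1|\xi_1]=\xi_1$. Two integrable variables related in this way are almost surely equal (Doob (1953)). This is impossible, because $X$ has a density given $\theta$.

Hence $N_0^1\not\equiv0$, and (2.2) gives $N_\rho^1\not\equiv0$. Solving (2.2) for $e^\psi$ expresses it as a ratio of entire functions. ||

## 3. Families with a Meromorphic Maximum Likelihood Estimator

**Theorem 3.1.** Suppose the family is unrestricted, and that $p=1$, or the tails are light, or $h$ is infinitely divisible. If $\hat\theta$ is meromorphic, then the family is normal.

The proof occupies this section. Sections 3.1 and 3.2 use none of the three alternative hypotheses.

### 3.1 The Likelihood Equation Has Only Real Roots

For $\zeta=\theta+it\in\mathbb C^p$, define

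$$L(\zeta)=\int e^{\zeta\cdot x}h(x)\,dx,\qquad \Omega=\{L\ne0\},\qquad F=\nabla L/L\ \text{ on }\Omega .$$

The function $L$ is entire, and $|L(\theta+it)|\le L(\theta)$. The set $\Omega$, being the complement of a proper analytic set, is connected.

**Lemma 3.1.** If $\hat\theta$ is meromorphic, $\zeta_0\in\Omega$, and $F(\zeta_0)$ is real, then $\zeta_0$ is real.

*Proof.* For real $\zeta$ we have $\hat\theta(F(\zeta))=\zeta$. Thus $Q(F(\zeta))\,\zeta=P(F(\zeta))$ on $\mathbb R^p$, and hence throughout $\Omega$.

The real analytic map $\hat\theta$ has a holomorphic extension $T$ near the real point $F(\zeta_0)$, and $QT=P$ there. For $\zeta$ near $\zeta_0$, therefore,

$$Q(F(\zeta))\,[\zeta-T(F(\zeta))]=0 .$$

Since $F(\mathbb R^p)=\mathbb R^p$, the function $Q\circ F$ is not identically zero on $\Omega$, so its zero set has no interior. We conclude that $\zeta=T(F(\zeta))$ near $\zeta_0$. In particular, $\zeta_0=\hat\theta(F(\zeta_0))$ is real. ||

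### 3.2 Level Sets of the Characteristic Function

The modulus of the characteristic function of $f(\cdot|\theta)$ is $e^{-A(\theta,t)}$, where

$$A(\theta,t)=\kappa(\theta)-\log|L(\theta+it)|\in[0,\infty].$$

On $\Omega$ we have

$$(3.1)\qquad \nabla_tA(\theta,t)=\operatorname{Im}F(\theta+it).$$

Lemma 3.1 thus says that $t=0$ is the only critical point of $A(\theta,\cdot)$. In particular, $A(\theta,t)>0$ for $t\ne0$.

We will twice use the following observation. If an entire function has a zero but does not vanish at the origin, then it has nonzero winding number along some loop that avoids its zeros. To see this, restrict the function to the complex line through the origin and that zero, and take a small circle about the zero.

**Lemma 3.2.** Suppose $\hat\theta$ is meromorphic.

(a) $L$ has no zeros. Thus $\kappa$ extends to an entire function, and

$$(3.2)\qquad \operatorname{Re}\kappa(\theta+it)\le\kappa(\theta).$$

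(b) For every $\theta$ and $c>0$, every continuous map of a sphere into $\{t:A(\theta,t)\le c\}$ is null-homotopic within that set.

*Proof.* For compact $K\subset\mathbb R^p$ and $c>0$, put

$$K_c=\{\theta+it:\ \theta\in K,\ A(\theta,t)\le c\}.$$

The densities $f(\cdot|\theta)$, $\theta\in K$, form a compact subset of $L^1$, so the Riemann–Lebesgue lemma holds uniformly over them. Hence $K_c$ is a compact subset of $\Omega$. As $c\downarrow0$ these sets decrease to $K$, and so they eventually lie in any given neighborhood of $K$.

Consider the flow on $\Omega$ given by

$$\dot\theta=0,\qquad \dot t=-\nabla_tA(\theta,t).$$

It decreases $A$ and preserves each $K_c$, so it exists for all positive times. Every limit point of an orbit is a critical point of $A(\theta,\cdot)$. Thus $t\to0$ and $A\to0$ along every orbit. By Dini's theorem, $A\to0$ uniformly over any compact set of starting points. The flow therefore carries each $K_c$ into any prescribed neighborhood of $K$ in finite time.

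(a) Any loop in $\Omega$ lies in some $K_c$. The flow deforms it, within $\Omega$, into the neighborhood $\{\operatorname{Re}L>0\}$ of $K$. So $L$ has winding number zero along every loop in $\Omega$, and hence has no zeros. Inequality (3.2) restates $A\ge0$.

(b) Take $K=\{\theta\}$. The set $\{t:A(\theta,t)\le c\}$ contains a small ball about $0$. The flow carries the whole set into this ball without leaving the set. ||

### 3.3 One Parameter, or Light Tails

**Lemma 3.3.** Let $k(z)=\sum_{n\ge1}a_nz^n$ be entire, and nonnegative and convex on $\mathbb R$. Suppose that $\operatorname{Re}k(s+it)\le k(s)+C$ for some $C\ge0$. Put $B(r)=\max\{k(r),k(-r)\}$. Then

$$(3.3)\qquad |a_n|\le2(B(r)+C)\,r^{-n}\qquad(n\ge1,\ r>0).$$

If $\liminf_{r\to\infty}B(r)/r^N<\infty$ for some $N$, then $k(z)=a_2z^2$.

*Proof.* On $|z|\le r$ we have $\operatorname{Re}k\le B(r)+C$, and (3.3) is Carathéodory's inequality. Under the growth condition, $k$ is therefore a polynomial.

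Suppose its degree is $n\ge3$. Then $a_n>0$, because $k\ge0$ on $\mathbb R$. Insert $z=re^{2\pi i/n}$ in the assumed inequality, divide by $a_nr^n$, and let $r\to\infty$. This gives $1\le\cos^n(2\pi/n)$, which is false. Finally, $a_1=0$ because $k\ge0$. ||

*Proof of Theorem 3.1 for light tails.* By (3.2), Lemma 3.3 applies to $z\mapsto\kappa(zw)$ for each $w\in\mathbb R^p$. All homogeneous Taylor terms of $\kappa$ of degree three or more therefore vanish. ||

*Proof of Theorem 3.1 for $p=1$.* Here $F(z)=\sum b_nz^n$ is entire with real coefficients, and $b_1>0$. By Lemma 3.1, $\operatorname{Im}F>0$ on the upper half-plane. We use the classical estimate for typically real functions. Since $|\sin n\alpha|\le n\sin\alpha$ on $[0,\pi]$,

$$|b_n|r^n=\frac2\pi\left|\int_0^\pi\operatorname{Im}F(re^{i\alpha})\sin n\alpha\,d\alpha\right|\le n\,b_1r .$$

Letting $r\to\infty$ shows that $F$ is linear. ||

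### 3.4 Infinitely Divisible Families

Here $L$ has no zeros in any case, and $\kappa$ may grow arbitrarily fast. We use part (b) of Lemma 3.2 instead.

Because $h$ has all exponential moments, the Lévy–Khintchine formula

$$\kappa(\zeta)=\tfrac12\zeta\cdot\Sigma\zeta+\int(e^{\zeta\cdot s}-1-\zeta\cdot s)\,\nu(ds)$$

holds for all complex $\zeta$, and $\int|s|^2\nu(ds)<\infty$ (Sato (1999), Theorem 25.17). Hence

$$(3.4)\qquad A(\theta,t)=\tfrac12\,t\cdot\Sigma t+\tfrac12\int|e^{it\cdot s}-1|^2e^{\theta\cdot s}\nu(ds).$$

For fixed $\theta$, the function $d(t)=\sqrt{A(\theta,t)}$ is even, and it is subadditive by Minkowski's inequality.

**Lemma 3.4.** If $h$ is infinitely divisible and $\hat\theta$ is meromorphic, then for all $\theta$ and $v$,

$$(3.5)\qquad A(\theta,v)\le(p+1)^2A(\theta,2v).$$

*Proof.* We may assume $v\ne0$, so that $d(2v)>0$. Put

$$D_j=\{t:d(t)\le j\,d(2v)\},\qquad \sigma(t)=2v-t .$$

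Subadditivity and evenness give $\sigma(D_j)\subset D_{j+1}$.

We construct continuous maps $\varphi_j:S^j\to D_{j+1}$ satisfying $\varphi_j(-u)=\sigma(\varphi_j(u))$, by the hemisphere construction familiar from equivariant topology (see Matoušek (2003)). Let $\varphi_0$ take the two values $0$ and $2v$, which lie in $D_1$.

Given $\varphi_{j-1}:S^{j-1}\to D_j$, regard $S^{j-1}$ as the equator of $S^j$. By Lemma 3.2(b), $\varphi_{j-1}$ extends to a map of the upper hemisphere into $D_j$. On the lower hemisphere, set $\varphi_j(u)=\sigma(\varphi_j(-u))\in D_{j+1}$. The two definitions agree on the equator.

The map $\varphi_p-v:S^p\to\mathbb R^p$ is odd, so it has a zero by the Borsuk–Ulam theorem. Thus $v\in D_{p+1}$, which is (3.5). ||

*Proof of Theorem 3.1 for infinitely divisible $h$.* Suppose $\nu\ne0$. We find members of the family for which the jumps are nearly of one size, so that (3.5) fails.

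Choose a unit vector $w$ and $b>0$ with $\nu\{w\cdot s>2b\}>0$. Let $\nu_1$ be the image of $\nu$ under $s\mapsto w\cdot s$, and put

$$H(r)=\int_{u>b}e^{ru}\nu_1(du).$$

Then $H(r)\ge c\,e^{2br}$ for $r\ge0$ and some $c>0$.

Let $U_r$ have distribution $H(r)^{-1}e^{ru}\nu_1(du)$ on $(b,\infty)$. Its mean $m(r)=H'(r)/H(r)$ exceeds $b$, and its variance is $m'(r)$. Since

$$\int_0^\infty\frac{m'(r)}{m(r)^2}\,dr\le\frac1b ,$$

there is a sequence $r_j\to\infty$ along which $m'/m^2\to0$. Along this sequence, $U_r/m(r)\to1$ in probability.

For $|\tau|\le2\pi/b$, the Gaussian term and the jumps with $w\cdot s\le b$ contribute $O(e^{br})$ to $A(rw,\tau w)$ in (3.4). Therefore, uniformly in such $\tau$,

$$\frac{A(rw,\tau w)}{H(r)}=E[1-\cos\tau U_r]+O(e^{-br}).$$

Along $r_j$, this ratio tends to $2$ for $\tau=\pi/m(r_j)$, and to $0$ for $\tau=2\pi/m(r_j)$. This contradicts (3.5). Hence $\nu=0$. ||

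## 4. The ML-II Estimator

### 4.1 A Non-Normal Family Would Have to Be Lopsided

For the natural parameter we also have the bound (2.1). It makes the roles of $\kappa$ and $\psi$ nearly symmetric, and allows the light tail condition to be weakened considerably.

**Lemma 4.1.** Suppose $e^\psi$ extends to an entire function $G$ with $|G(x+iy)|\le Ce^{\psi(x)}$. Then the family is normal or lopsided.

*Proof.* The estimator $\hat\theta$ is meromorphic, so by Lemma 3.2(a), $\kappa$ is entire and satisfies (3.2).

*Step 1: $\psi$ is entire.* On the connected set $\{G\ne0\}$, put $T=\nabla G/G$. The identity

$$G(z)=\exp\{z\cdot T(z)-\kappa(T(z))\}$$

holds for real $z$, and hence throughout this set. So $G$ has a single-valued logarithm there, and its winding number along every loop in the set is zero. Thus $G$ has no zeros. It follows that $\psi$ is entire, with

$$\operatorname{Re}\psi(x+iy)\le\psi(x)+\log C .$$

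*Step 2: a direction of slow growth.* Assume the family is not normal. Then $\psi$ is not quadratic, so $z\mapsto\psi(zw)$ is not quadratic for some real $w$. By Lemma 3.3, there are $x_j$ with $|x_j|\to\infty$ and

$$\log\psi(x_j)/\log|x_j|\to\infty .$$

Put $\theta_j=\hat\theta(x_j)$ and $R_j=|\theta_j|$. Then

$$\kappa(\theta_j)+\psi(x_j)=\theta_j\cdot x_j\le R_j|x_j| .$$

Both terms on the left are nonnegative. The bound on $\psi(x_j)$ gives $R_j\to\infty$ and $|x_j|=R_j^{o(1)}$. The bound on $\kappa(\theta_j)$ then gives

$$(4.1)\qquad \kappa(\theta_j)\le R_j^{1+o(1)} .$$

Since $\kappa$ is superlinear, this is the first half of (1.2).

*Step 3: fast growth in the opposite direction.* Suppose the second half of (1.2) fails. Along a subsequence we then have $\kappa(\pm\theta_j)\le R_j^N$ for some $N$.

Let $k_j(z)=\kappa(z\theta_j/R_j)$ and $B_j(r)=\max\{k_j(r),k_j(-r)\}$. The Hessian of $\kappa$ at $0$ is positive definite. So (3.3), with $n=2$ and $C=0$, gives

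$$(4.2)\qquad B_j(r)\ge c\,r^2\qquad(r>0),$$

with $c>0$ independent of $j$.

Let $s_j$ maximize $B_j(r)/r^{4N}$ over $R_j^{1/2}\le r\le R_j$. For large $j$,

$$R_j^N s_j^{-4N}\ge B_j(s_j)\,s_j^{-4N}\ge B_j(R_j^{1/2})\,R_j^{-2N}\ge R_j^{-2N}.$$

Thus $s_j\le R_j^{3/4}$.

Put $u_j(z)=k_j(s_jz)/B_j(s_j)$. The choice of $s_j$ gives

$$u_j(\pm\lambda)\le\lambda^{4N}\qquad\text{for }1\le\lambda\le R_j^{1/4}.$$

By (3.3), a subsequence of the $u_j$ converges locally uniformly to an entire function $u$. This limit satisfies all the hypotheses of Lemma 3.3, including the growth condition, and $\max\{u(1),u(-1)\}=1$. Therefore $u(z)=z^2$.

In particular $u_j(1)\to1$. By (4.2), for large $j$,

$$k_j(s_j)/s_j\ge c\,s_j/2\ge c\,R_j^{1/2}/2 .$$

But convexity and (4.1) give $k_j(s_j)/s_j\le k_j(R_j)/R_j\le R_j^{o(1)}$. This is a contradiction. ||

### 4.2 Estimation of the Natural Parameter

**Theorem 4.1.** Suppose the family (1.1) is unrestricted, and that it is not lopsided, or $p=1$, or $h$ is infinitely divisible. The following are equivalent.

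(a) The family is normal.

(b) For some measure $\rho$, $f(x|\hat\theta(x))=\int f(x|\theta)\rho(d\theta)$ almost everywhere.

(c) $\hat\delta$ is generalized Bayes for every $\pi_0$ and every $0<\varepsilon\le1$.

(d) $\hat\delta$ is generalized Bayes for some $\pi_0$ and some $0<\varepsilon\le1$.

Furthermore, for each $\pi_0$ and each $0<\varepsilon\le1$, the estimator $\hat\delta$ is admissible if and only if the family is normal and $p\le2$.

*Proof.* Under (a), statement (b) holds with $\rho$ a multiple of Lebesgue measure. Under (b) we have $e^\psi=M_\rho$, so $\hat\delta$ is the posterior mean for $(1-\varepsilon)\pi_0+\varepsilon\rho$. This gives (c), and (c) implies (d).

Under (d), Lemma 2.2(a) applies. Statement (a) follows from Lemma 4.1 if the family is not lopsided, and from Theorem 3.1 in the other two cases.

If $\hat\delta$ is admissible, Lemma 2.1 gives (d), so the family is normal. It remains to treat the normal family, for which we follow Berger and Berliner. Admissibility does not depend on the positive definite quadratic form used in the loss (Rao (1976)). After a linear change of variables, we may therefore assume $X\sim N_p(\theta,I)$.

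Then $\hat\delta=x+\nabla m/m$ is generalized Bayes, with marginal

$$m(x)=(1-\varepsilon)\,m(x|\pi_0)+\varepsilon(2\pi)^{-p/2},$$

where $m(x|\pi_0)$ is the marginal density under $\pi_0$. The function $m$ lies between two positive constants, and $\nabla m/m$ is bounded.

By Brown (1971), a generalized Bayes rule with bounded $\nabla m/m$ is admissible exactly when $\inf\int|\nabla j|^2m\,dx=0$. The infimum is over Lipschitz functions $j$ that are at least one on the unit ball and tend to zero at infinity. For our $m$, this says that the unit ball has zero capacity, which holds exactly when $p\le2$. ||

**Comments.**

1. The choice $\varepsilon=1$ gives $\hat\delta=\hat\theta$. In the families of Theorem 4.1, the maximum likelihood estimator of $\theta$ is therefore admissible only in the normal case with $p\le2$.

2. The equivalence of (a) and (b) says that no non-normal family in this class has a dual in the sense of Letac (2022).

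3. Under the hypotheses of Theorem 3.1, even a signed $\rho$ is impossible in (b) for a non-normal family, provided the integral converges absolutely. Such a representation would make $e^\psi$ entire. The signed representations of Barron, Roos and Watanabe (2014) thus have no counterpart for these models.

### 4.3 Estimation of the Mean

**Theorem 4.2.** Suppose the family is unrestricted, and that $p=1$, or the tails are light, or $h$ is infinitely divisible. Let $0<\varepsilon<1$ and $\int|\xi|\,d\pi_0<\infty$. Then $\hat\xi$ is generalized Bayes if and only if the family is normal. When $p=1$, it is admissible if and only if the family is normal.

*Proof.* If $\hat\xi$ is generalized Bayes, then Lemma 2.2(b) and Theorem 3.1 show that the family is normal. When $p=1$, Lemma 2.1 gives the same conclusion from admissibility. In the normal family, $\xi$ is an invertible linear function of $\theta$, and the converses follow from Theorem 4.1. ||

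**Example 1.** Let $p=1$ and $h(x)\propto\exp(-x^4)$, or let $h$ be any other non-normal density generating an unrestricted family. Suppose $\int\xi^2d\pi_0<\infty$.

The estimator $\hat\xi$ is a weighted average, with data dependent weights, of the Bayes rule for $\pi_0$ and the estimator $X$. The Bayes rule is admissible, and so is $X$ (Karlin (1958)). Thus $\hat\xi$ is admissible at $\varepsilon=0$ and at $\varepsilon=1$. By Theorem 4.2, it is inadmissible for every $\varepsilon$ in between.

### 4.4 Restricted Families

The assumption that the family is unrestricted cannot simply be dropped. Both dual pairs used below appear in Letac (2022).

**Example 2.** Consider the gamma family with known shape $a$ and rate $\lambda=-\theta$. Both (i) and (ii) fail. The maximized likelihood is a constant multiple of $1/x$, and so is $\int f(x|\lambda)\,d\lambda/\lambda$. Hence $\hat\delta$ is generalized Bayes for every $\pi_0$ and $\varepsilon$.

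**Example 3.** Let the coordinates of $X$ under $h$ be independent, symmetric and infinitely divisible, with Lévy density $e^{-|s|}/(2s^2)$ and no Gaussian part. Condition (ii) holds, but the parameter space is $[-1,1]^p$. Calculation gives

$$\kappa(\theta)=\tfrac12\sum_i\big[(1+\theta_i)\log(1+\theta_i)+(1-\theta_i)\log(1-\theta_i)\big],\qquad e^{\psi(x)}=\prod_i\cosh x_i .$$

Since $\kappa=p\log2$ at each vertex of the cube,

$$f(x|\hat\theta(x))=\sum_{\theta\in\{-1,1\}^p}f(x|\theta).$$

Thus $\hat\delta$ is the Bayes rule for a finite measure on a bounded parameter space. It is admissible in every dimension.

## 5. Conclusions

The findings may be summarized as follows.

**I. Justification of the method.** Among the families of Theorem 4.1, only the normal allows the data dependent contamination to be traded for a fixed prior when estimating $\theta$. In every other such family the ML-II posterior mean is inadmissible, whatever the elicited prior, the value of $\varepsilon>0$, or the sample size. The argument does not construct a better estimator, and it does not say how much can be gained.

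**II. The source of the obstruction.** A generalized Bayes rule continues meromorphically to complex data. For the ML-II rule, this forces the likelihood equation to have only real roots for real data. The modulus of each characteristic function in the family then has a single critical point, and the proofs exploit the resulting topology.

**III. What remains.** We have not settled unrestricted families with $p\ge2$ that are lopsided and not infinitely divisible. Lemmas 3.2 and 4.1 show that a counterexample to Theorem 4.1 would be of this kind, with both $\kappa$ and $\psi$ entire. We know of none.
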